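\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\X{\mathcal{X}}
\def\CE{\mathcal{E}}
\def\CC{\mathcal{C}}
\def\CW{\mathcal{W}}
\def\Z{\mathbb{Z}}
\def\RE{\mathbb{R}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Exact equi-energy sampling and prime numbers]
{Exact equi-energy sampling and prime numbers in the mean field Blume--Emery--Griffiths model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bassetti and Leisen proposed to accelerate the Metropolis algorithm by jumps along the orbits of a group that preserves the energy. For the mean field Blume--Emery--Griffiths model with $N=2n$ spins, throughout its metastable region, we find the exponential rate of the best spectral gap that any such group can give. The rate depends on whether the coupling $K$ is rational and on the factorization of $n$. For example, if $K=7/2$ and the inverse temperature is fixed and at least $4$, the best gap is of order $1/N$ for composite $n$ and exponentially small for prime $n$. In this example an energy tolerance of $8/N$ removes the obstruction, while a tolerance below $1/(2N)$ does not. We also disprove the conjecture of Bassetti and Leisen that their chain has a polynomial gap off the phase transition curve.
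\end{abstract}

\maketitle

\section{Introduction}

The Metropolis algorithm \cite{Met} samples a Gibbs distribution $\pi\propto e^{-\beta H}$ by accepting a symmetrically proposed move $x\to y$ with probability $\min(1,\pi(y)/\pi(x))$. If the proposals are local and $\pi$ has several peaks, the spectral gap can be exponentially small in the size $N$ of the system. A move that preserves $H$, on the other hand, is never rejected, however far it goes.

This observation underlies the equi-energy sampler of \cite{KZW} and the strategy of Bassetti and Leisen \cite{BL}, who mix the local proposal with jumps along the orbits of a group preserving $\pi$. Using permutations of the sites and the global spin flip, they bound the gap below by a multiple of $N^{-3}$ for the mean field Ising model. For the mean field Blume--Emery--Griffiths (BEG) model they obtain a multiple of $N^{-6}$ under a unimodality hypothesis. They conjecture that the gap is polynomial everywhere off the phase transition curve.

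Orbit jumps have since been studied in \cite{Nie,LC,BCR}, among others. For the mean field Ising model modulo the spin flip, the order of the gap is known \cite{DLP,BCR}. For the BEG model, whose phase diagram is described in \cite{EOT}, the boundary between fast and slow Glauber dynamics was found in \cite{KOT}. Tempering and swapping were shown in \cite{EKLV} to be fast across the second order transition and slow across the first order one.

The negative result closest to ours is due to Ebbers and L\"owe \cite{EL}: equi-energy sampling is slow for the three-state mean field Potts model just below the critical temperature. There the metastable state is a strict extremum of the energy, so a jump has nowhere to go. In the BEG model, the metastable state can have the same energy per site as far more numerous states beyond the barrier.

We ask how far the strategy of \cite{BL} can be pushed for the BEG model when \emph{every} energy preserving move is allowed. Write $N=2n$, and let $K$ be the coupling. In the metastable region $\CW$ defined in \eqref{W} we prove the following.
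\begin{itemize}
\item The best possible gap has an exponential rate given by a variational formula over a subgroup of $\RE$. The subgroup is determined by the arithmetic of $K$ and $n$, and one explicit Metropolis chain attains the rate (Theorem \ref{main}).
\item For irrational $K$, every group gives an exponentially small gap. The chain of \cite{BL} has an exponentially small gap in all of $\CW$, so their conjecture is false (Proposition \ref{conj}).
\item For rational $K>1$ and $\beta$ large, the best gap is of order $1/N$ for all $n$ outside a set of density zero (Corollary \ref{density}). For $K=7/2$ and $\beta\ge4$, the exceptions are precisely the primes (Theorem \ref{example}).
\item For the same rational parameters, allowing the jumps to change the energy by $C/N$ gives a gap of order $1/N$ for all large $n$. The order $1/N$ of this tolerance cannot in general be reduced (Theorem \ref{tolerance}).
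\end{itemize}
We know of no earlier result in which the speed of such a sampler depends on the factorization of the system size. Two of our tools are borrowed. The variance bound within a well follows the Hubbard--Stratonovich argument of \cite{BB}, which \cite{BCR} applies to symmetric functions. The count of points on a modular hyperbola is a standard use of Weil's bound; see \cite{Gar,Shp}.

Section \ref{S:strategy} defines the chains, and Section \ref{S:prel} collects the tools. Section \ref{S:example} presents the example. Sections \ref{S:exact} and \ref{S:approx} treat exact and approximate energy levels. The proofs are in the two appendices.

\section{The general strategy with the largest group}\label{S:strategy}

Let $\X=\{-1,0,1\}^N$ with $N=2n$, and fix $\beta,K>0$. Set
\[
S(x)=\sum_j x_j,\quad R(x)=\sum_j x_j^2,\quad H(x)=R(x)-\frac KN S(x)^2,\quad \pi(x)\propto e^{-\beta H(x)}.
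\]
Write $x\sim y$ if $x$ and $y$ differ at exactly one site. In that case $|H(x)-H(y)|\le 1+4K$. The local Metropolis chain $L$ moves from $x$ to each $y\sim x$ with probability $\frac1{2N}\min(1,\pi(y)/\pi(x))$, and otherwise stays at $x$.

For $0\le\delta\le1$, call a $\pi$-reversible chain $P$ \emph{$\delta$-admissible} if
\[
P(x,y)>0\quad\Longrightarrow\quad x\sim y\ \text{ or }\ |H(x)-H(y)|\le\delta .
\]
Let $\gamma_N(\delta)$ be the supremum of the spectral gaps of these chains. The orbits of a group preserving $\pi$ lie in level sets of $H$. Hence every chain that the strategy of \cite[Section 2]{BL} builds from the single-site proposal is $0$-admissible, whatever the group and the weights.

The largest such group consists of all permutations of $\X$ that preserve $H$, and its orbits are the level sets. Let $J_0(x,\cdot)$ be uniform on $\{y:H(y)=H(x)\}$. For $\delta>0$, define a step of $J_\delta$ as follows. Draw $\theta$ uniformly from $[0,\delta)$, partition $\X$ into the rings $\{\theta+j\delta\le H<\theta+(j+1)\delta\}$, $j\in\Z$, and resample from $\pi$ conditioned on the current ring. The chain
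\[
M_\delta=\tfrac12(L+J_\delta)
\]
is $\delta$-admissible, and $M_0$ is the Metropolis chain associated with the largest group. A level set contains at most $2N+1$ values of $(S,R)$, so a step of $M_0$ can be simulated in polynomial time.

\section{Preliminaries}\label{S:prel}

The letters $c,C$ denote positive constants. They may depend on $\beta$, $K$ and other fixed data, but not on $N$, $\delta$ or the test function $f$. The notation $\asymp$ means equality up to such constants.

\subsection{Spectral gap and Dirichlet form}
For a $\pi$-reversible chain with eigenvalues $1=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_{\min}$, put $\Gap(P)=1-\max(\lambda_1,|\lambda_{\min}|)$. Recall that
\[
1-\lambda_1=\inf_{f\text{ nonconstant}}\frac{\CE_P(f)}{\Var_\pi f},\qquad
\CE_P(f)=\frac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))^2 .
\]

\subsection{Three classical inequalities}
The Efron--Stein inequality \cite{ES} says that, under a product measure, $\Var f$ is at most the sum over $j$ of the expected conditional variance of $f$ given all coordinates but the $j$th.

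The weighted Hardy inequality \cite{Muc} says that, for a positive continuous weight $w$ on $[a,b)$, $b\le\infty$, and a $C^1$ function $F$,
\begin{equation}\label{hardy}
\int_a^b(F-F(a))^2w\le 4\sup_{a<t<b}\Big(\int_t^b w\int_a^t \frac1w\Big)\int_a^bF'^2w .
\end{equation}

Weil's bound \cite{Weil} says that, for an odd prime $p$ and $(\lambda,\lambda')\in\mathbb F_p^2\setminus\{0\}$,
\begin{equation}\label{weil}
\Big|\sum_{x\in\mathbb F_p^*}e^{2\pi i(\lambda x+\lambda'x^{-1})/p}\Big|\le2\sqrt p .
\end{equation}

\subsection{The free energy landscape}
The \emph{type} of $x$ is $(S(x),R(x))$. Thus the types are the integer pairs $\xi=(s,r)$ with $|s|\le r\le N$ and $r\equiv s \pmod 2$. Let $\bar\pi(\xi)$ be the probability of the type $\xi$.

On the triangle $T=\{(z,\rho):|z|\le\rho\le1\}$, let $u(z,\rho)=\rho-Kz^2$, and let $\sigma(z,\rho)$ be the Shannon entropy of $(\frac{\rho+z}2,\frac{\rho-z}2,1-\rho)$. Put
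\[
\Phi=\beta u-\sigma-\min_T(\beta u-\sigma).
\]
The \emph{metastable region} is the open set
\begin{equation}\label{W}
\CW=\{(\beta,K):\ \beta>\log4,\ K_1(\beta)<K<K_2(\beta)\},
\end{equation}
where
\[
K_1(\beta)=\inf_{t>0}\frac{t(e^\beta+2\cosh t)}{4\beta\sinh t},\qquad K_2(\beta)=\frac{e^\beta+2}{4\beta}.
\]
The next description is essentially contained in \cite{EOT,KOT}. We include a short proof.

\begin{lemma}\label{landscape}
For each $z$, the function $\Phi(z,\cdot)$ is convex and has a unique minimizer $\hat\rho(z)$. The function $\hat\rho$ is even and continuous. For $|z|<1$ the point $(z,\hat\rho(z))$ is interior to $T$, and $I(z)=\Phi(z,\hat\rho(z))$ is smooth.

If $(\beta,K)\in\CW$, there are $0=z_0<z_*<z_1<1$ such that $I$ is strictly increasing on $[0,z_*]$ and on $[z_1,1]$, and strictly decreasing on $[z_*,z_1]$.
\end{lemma}

In $\CW$ we therefore have two \emph{wells}
\[
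T_0=T\cap\{|z|\le z_*\},\qquad T_1=T\cap\{|z|\ge z_*\},
\]
and $v_i=(z_i,\hat\rho(z_i))$ minimizes $\Phi$ on $T_i$. Choose $m\in\{0,1\}$ so that $\Phi(v_m)\ge\Phi(v_{1-m})=0$. We call $v_m$ the metastable state, and we set
\[
\varphi=\Phi(v_m),\qquad \Delta_0=I(z_*)-\varphi>0 .
\]
The number of configurations of type $\xi$ lies between $(N+1)^{-3}e^{N\sigma(\xi/N)}$ and $e^{N\sigma(\xi/N)}$, and some type has $\Phi(\xi/N)=O(1/N)$. Hence, for all types,
\begin{equation}\label{types}
N^{-C}e^{-N\Phi(\xi/N)}\le\bar\pi(\xi)\le N^{C}e^{-N\Phi(\xi/N)} .
\end{equation}

\section{A first example}\label{S:example}

Two types $(s,r)$ and $(s',r')$ have the same energy exactly when
\begin{equation}\label{equal}
r'-r=\frac KN(s'-s)(s'+s).
\end{equation}
The jumps of \cite{BL} use the solutions with $s'=\pm s$. Further solutions arise when $K$ is rational and the factors of $N$ can be shared between $s'-s$ and $s'+s$.

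A divisor $d$ of $n$ yields solutions in which $s$ runs through a progression with difference of order $d$. A composite $n$ has a divisor $1<d\le\sqrt n$, and $\sqrt n$ is also the scale on which $S$ fluctuates within a well. The progression therefore meets the typical range of $S$, and the chain can use it to escape.

\begin{theorem}\label{example}
Let $K=7/2$ and fix $\beta\ge4$. Then $(\beta,K)\in\CW$, and:
\begin{itemize}
\item[(i)] uniformly over composite $n$, $\Gap(M_0)\asymp\gamma_N(0)\asymp 1/N$;
\item[(ii)] as $n\to\infty$ through the primes, both $\Gap(M_0)$ and $\gamma_N(0)$ are equal to $e^{-N(\Delta_0+o(1))}$.
\end{itemize}
\end{theorem}

\section{Exact energy levels}\label{S:exact}

For $\alpha\in\RE$, the affine involution
\[
\tau_\alpha(z,\rho)=\big(\alpha-z,\ \rho+K\alpha(\alpha-2z)\big)
\]
preserves $u$, and $\tau_0$ is the spin flip. Equation \eqref{equal} says that
\begin{equation}\label{tau}
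(s',r')/N=\tau_\alpha\big((s,r)/N\big),\qquad\alpha=(s+s')/N .
\end{equation}
For $(\beta,K)\in\CW$, the cost of changing well by means of $\tau_\alpha$ is
\[
\Delta(\alpha)=\min\big\{\max(\Phi(v),\Phi(\tau_\alpha v)):\ v\in T_0,\ \tau_\alpha v\in T_1\big\}-\varphi ,
\]
with $\min\emptyset=\infty$. Note that $\Delta\ge0$, that $\Delta(0)=\Delta_0$, and that $\Delta(\alpha)=\infty$ for $|\alpha|\ge2$. We also need the open set
\[
\CC=\{\alpha:\ \tau_\alpha v_m\in\operatorname{int}T,\ \ \Phi(\tau_\alpha v_m)<\varphi\}.
\]
For $\alpha\in\CC$, the point $\tau_\alpha v_m$ has the energy of the metastable state and a larger entropy. It necessarily lies in the other well.

Arithmetic decides which values of $\alpha$ are available. Let $d(n)$ be the largest divisor of $n$ not exceeding $\sqrt n$. For rational $K$ and an integer $d\ge1$, put
\[
\Lambda_d=\begin{cases}\frac1{2d}\Z&\text{if $K/(2d)$ is a ratio of two odd integers,}\\[2pt]
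\frac1d\Z&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{main}
Fix $(\beta,K)\in\CW$. Let $n\to\infty$ along a sequence of one of the following kinds, and define $\Lambda$ accordingly:
\begin{itemize}
\item[(a)] $K$ is irrational; $\Lambda=\{0\}$.
\item[(b)] $K$ is rational and $n=dp$, with $d$ fixed and $p$ prime; $\Lambda=\Lambda_d$.
\item[(c)] $K$ is rational and $d(n)\to\infty$; $\Lambda=\RE$.
\end{itemize}
Then
\[
\lim-\frac1N\log\Gap(M_0)=\lim-\frac1N\log\gamma_N(0)=\inf_{\alpha\in\Lambda}\Delta(\alpha).
\]
If $\Lambda$ meets $\CC$, then $\Gap(M_0)\asymp\gamma_N(0)\asymp1/N$. Every sequence $n\to\infty$ has a subsequence of one of the three kinds.
\end{theorem}

If the infimum is zero but $\Lambda$ misses $\CC$, the theorem asserts only that the gap is $e^{-o(N)}$.

\begin{corollary}\label{density}
Suppose that $(\beta,K)\in\CW$, that $\CC\ne\emptyset$ and that $K$ is rational. Then there is $d_0$ such that $\Gap(M_0)\asymp\gamma_N(0)\asymp1/N$, uniformly over all $n$ not of the form $dp$ with $d<d_0$ and $p$ prime. The first two assumptions hold whenever $K>1$ and $\beta$ is large enough in terms of $K$.
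\end{corollary}

The chain of \cite{BL} uses only $\alpha=0$, whatever the value of $K$.

\begin{proposition}\label{conj}
Let $(\beta,K)\in\CW$. If every move of a $\pi$-reversible chain either changes one site or preserves $(|S|,R)$, then its gap is at most $N^Ce^{-N\Delta_0}$. The same bound holds for its projection onto the values of $(|S|,R)$.
\end{proposition}

This applies to the chains $M$ and $\bar P$ of \cite[Section 6]{BL}. Since $\CW$ is open and nonempty, it disproves the conjecture, made there after Proposition 6.4, that $\Gap(\bar P)$ is polynomial off the transition curve.

\section{Approximate energy levels}\label{S:approx}

The sampler of \cite{KZW} jumps within rings of positive width. For rational $K$, very thin rings already remove the dependence on the factorization of $n$.

\begin{theorem}\label{tolerance}
Let $(\beta,K)\in\CW$ with $\CC\neq\emptyset$ and $K=a/b$, where $a,b$ are positive integers. If $\delta<1/(bN)$, then $\gamma_N(\delta)=\gamma_N(0)$. On the other hand, there is $C_0$ such that
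\[
\Gap(M_\delta)\asymp\gamma_N(\delta)\asymp1/N
\]
uniformly over all even $N$ and all $\delta$ with $C_0/N\le\delta\le1$. For $K=7/2$ and $\beta\ge4$ one can take $C_0=8$.
\end{theorem}

In the example, with $n$ prime, the best gap thus passes from exponentially small to order $1/N$ as $\delta$ crosses the interval $[1/(2N),8/N]$. We do not know the corresponding threshold for irrational $K$.

\appendix

\section{The spectral gap in a double well}

Let $\psi(t)=\log(1+2e^{-\beta}\cosh t)$, and let $q_t(j)=e^{-\beta j^2+tj-\psi(t)}$ for $j\in\{-1,0,1\}$. Then $q_t$ is a probability with mean $\psi'(t)=2\sinh t/(e^\beta+2\cosh t)$. Put
\[
G(t)=\frac{t^2}{4\beta K}-\psi(t).
\]

\begin{proof}[Proof of Lemma \ref{landscape}]
Let $q$ be the law on $\{-1,0,1\}$ with mean $z=\psi'(t)$ and second moment $\rho$. In terms of relative entropy,
\[
(\beta u-\sigma)(z,\rho)=\mathrm{KL}(q\|q_t)+tz-\psi(t)-\beta Kz^2 .
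\]
So $\hat\rho(z)$ is the second moment of $q_t$. This gives the first assertions, with continuity at $\pm1$ following from $|z|\le\hat\rho(z)\le1$. It also gives, for all $\beta$ and $K$,
\begin{equation}\label{IG}
I'(z)=2\beta KG'(t),\qquad I(z)=G(t)-\beta KG'(t)^2+\text{const}.
\end{equation}

Now let $(\beta,K)\in\CW$. For $t>0$, $\psi'''(t)$ has the sign of $e^{2\beta}-8-2e^\beta\cosh t$, so $G''$ has at most two positive zeros. We have $G'(0)=0$, and $G''(0)>0$ because $K<K_2$. Also $G'$ takes a negative value on $(0,\infty)$ because $K>K_1$, and $G'(t)\to\infty$. Thus $G'$ changes sign at two points $0<t_*<t_1$. By Rolle's theorem these zeros are simple, and there are no other positive zeros. Take $z_*=\psi'(t_*)$ and $z_1=\psi'(t_1)$.
\end{proof}

In the rest of this appendix $(\beta,K)\in\CW$ and $N$ is large. Put
\[
t_0=0,\qquad U_0=[0,t_*],\qquad U_1=[t_*,\infty),\qquad w_i=e^{-N\Phi(v_i)}.
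\]
By \eqref{IG}, $\Phi(v_i)=G(t_i)-\min G$. Since $G'$ has simple zeros and grows linearly, $|G'(t)|\ge c\operatorname{dist}(t,\{0,t_*,t_1\})$ for $t\ge0$. Hence
\begin{equation}\label{quad}
|G(t)-G(t')|\ge c(t-t')^2
\end{equation}
whenever $t,t'$ lie in the same one of the intervals $[0,t_*]$, $[t_*,t_1]$, $[t_1,\infty)$.

Gaussian integration gives
\[
\pi=\int_\RE\mu_t\,\nu(dt),\qquad \mu_t=q_t^{\otimes N},\qquad \nu(dt)\propto e^{-NG(t)}dt .
\]
With $V_i=[t_i,t_i+N^{-1/2}]\subset U_i$, Laplace's method yields $\nu(V_i)\asymp\nu(U_i)\asymp w_i$.

For fixed $D$, let $B_i(D)$ be the set of types within distance $D\sqrt N$ of $Nv_i$. If $\xi\in B_i(D)$ and $t\in V_i$, the empirical law of $\xi$ has relative entropy $O(1/N)$ with respect to $q_t$. By Stirling's formula, $\mu_t$ then gives the type $\xi$ a probability at least $c/N$. Consequently
\begin{equation}\label{box}
\bar\pi(\xi)\ge\int_{V_i}\mu_t(\xi)\,\nu(dt)\ge \frac{c\,w_i}N\qquad(\xi\in B_i(D)).
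\end{equation}

Call $f$ \emph{symmetric} if it depends only on $(|S|,R)$. We then regard it also as a function of the type. The orthogonal projection $\Pi$ onto symmetric functions commutes with $L$. The operator $J_\delta$ is an average of orthogonal projections, and $J_\delta\Pi=\Pi J_\delta=J_\delta$. Thus $M_\delta\ge-\frac12$, and $M_\delta$ has norm at most $\frac12$ on $\ker\Pi$. Therefore
\begin{equation}\label{sym}
\Gap(M_\delta)\ge\frac12\min\Big\{1,\ \inf_{f\text{ symmetric}}\frac{\CE_L(f)+\CE_{J_\delta}(f)}{\Var_\pi f}\Big\}.
\end{equation}
Since $L$ is irreducible, the right side is bounded below uniformly in $\delta$ for each fixed $N$. Finitely many values of $N$ can thus always be absorbed in the constants.

From now on $f$ is symmetric, and $f_i=\mu_{t_i}(f)$.

\begin{lemma}\label{variance}
For $i=0,1$ and fixed $D$,
\begin{gather}
\Var_\pi f\le CN\CE_L(f)+Cw_m(f_0-f_1)^2,\label{var}\\
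w_i\sum_{\xi\in B_i(D)}(f(\xi)-f_i)^2\le CN^2\CE_L(f).\label{boxvar}
\end{gather}
\end{lemma}

\begin{proof}
By the Efron--Stein inequality,
\[
\Var_{\mu_t}f\le\sum_{\{x,y\}:\,x\sim y}\min(\mu_t(x),\mu_t(y))\,(f(x)-f(y))^2 .
\]
The $\nu$-integral of the minimum is at most $\min(\pi(x),\pi(y))$. Hence $\int\Var_{\mu_t}f\,d\nu\le2N\CE_L(f)$.

The function $F(t)=\mu_t(f)$ satisfies $F'(t)^2=\operatorname{Cov}_{\mu_t}(f,S)^2\le N\Var_{\mu_t}f$. Apply \eqref{hardy} with weight $e^{-NG}$ on each of the three intervals in \eqref{quad}, starting from the endpoint where $G$ is smallest. By \eqref{quad}, the supremum in \eqref{hardy} is at most $(\int_0^\infty e^{-cNy^2}dy)^2\le C/N$. It follows that
\begin{equation}\label{well}
\int_{U_i}\mu_t\big((f-f_i)^2\big)\,d\nu=\int_{U_i}\big[\Var_{\mu_t}f+(F(t)-f_i)^2\big]\,d\nu\le CN\CE_L(f).
\end{equation}
Restricting the integral to $V_i$ and using \eqref{box} gives \eqref{boxvar}.

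Finally, by symmetry, $\Var_\pi f\le2\int_0^\infty\mu_t((f-f_{1-m})^2)\,d\nu$. On $U_m$ use $(f-f_{1-m})^2\le2(f-f_m)^2+2(f_0-f_1)^2$. Then \eqref{well} gives \eqref{var}.
\end{proof}

It remains to compare $f_0$ with $f_1$. Types correspond to pairs $(n_+,n_-)=(\frac{r+s}2,\frac{r-s}2)$ of nonnegative integers with $n_++n_-\le N$. Call two types \emph{adjacent} if these pairs differ by a unit coordinate vector.

Let $Q(\xi,\xi')$ be the sum of $\pi(x)L(x,y)$ over $x$ of type $\xi$ and $y$ of type $\xi'$, so that $\CE_L(f)=\sum_{\{\xi,\xi'\}}Q(\xi,\xi')(f(\xi)-f(\xi'))^2$. Put $\mathbf e=(1,1)$. Acceptance probabilities are bounded below, so for $\xi=(s,r)$,
\begin{equation}\label{flow}
Q(\xi,\xi')\ge\frac cN\bar\pi(\xi)\ \text{ if $\xi'$ is adjacent to $\xi$},\qquad
Q(\xi,\xi+\mathbf e)\ge c\,\frac{N-r}N\,\bar\pi(\xi).
\end{equation}
Define the \emph{column} $\ell_i(s)$ as the set of types $(s,r)$ with $|r-N\hat\rho(z_i)|\le\sqrt N$.

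\begin{lemma}\label{column}
If $D$ is fixed and $|s-Nz_i|\le D\sqrt N$, then
\[
w_i\sum_{\xi\in\ell_i(s)}(f(\xi)-f_i)^2\le CN^{3/2}\CE_L(f).
\]
\end{lemma}

\begin{proof}
Let $h=\lceil\sqrt N\rceil$. For $\xi\in\ell_i(s)$ and $0\le j<h$,
\[
(f(\xi)-f_i)^2\le2(f(\xi+j\mathbf e)-f_i)^2+2h\sum_{l=0}^{h-1}\big(f(\xi+(l+1)\mathbf e)-f(\xi+l\mathbf e)\big)^2 .
\]
The types $\xi+j\mathbf e$ are distinct and lie in $B_i(D+4)$. Average over $j$, sum over $\xi$ and multiply by $w_i$. By \eqref{boxvar}, the first term contributes at most $CN^2h^{-1}\CE_L(f)$. By \eqref{box} and \eqref{flow}, each edge in the second term has $Q\ge cw_i/N$, so that term contributes at most $ChN\CE_L(f)$.
\end{proof}

\begin{lemma}\label{descent}
There is a sequence $\epsilon_N\to0$ such that, for every type $\xi$ with $\xi/N\in T_i$,
\[
(f(\xi)-f_i)^2\le e^{N(\Phi(\xi/N)+\epsilon_N)}\CE_L(f).
\]
\end{lemma}

\begin{proof}
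By symmetry assume that $\xi/N=(z,\rho)$ with $z\ge0$. Move vertically to $(z,\hat\rho(z))$, and then along the graph of $\hat\rho$ to $v_i$. By Lemma \ref{landscape}, $\Phi$ does not increase along this curve.

Dilate the curve by $N$, sample it finely, and round both coordinates $n_\pm$ down. Join successive rounded points by first lowering and then raising coordinates, and erase loops. We obtain a path of at most $(N+1)^2$ successively adjacent types, within distance $O(1)$ of the dilated curve, from $\xi$ to some $\zeta\in B_i(1)$.

By \eqref{types}, \eqref{flow} and the uniform continuity of $\Phi$, every edge of the path has $Q\ge e^{-N(\Phi(\xi/N)+o(1))}$, uniformly in $\xi$. The Cauchy--Schwarz inequality gives the required bound for $(f(\xi)-f(\zeta))^2$. For $(f(\zeta)-f_i)^2$ use \eqref{boxvar} and $\Phi(v_i)\le\Phi(\xi/N)$.
\end{proof}

Call a triple of integers $(s,s',k)$ an \emph{$\eta$-bridge} if
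\[
k\equiv s'-s\pmod 2,\qquad \big|k-K(s'^2-s^2)/N\big|\le\eta .
\]
Given a bridge and a type $\xi=(s,r)$, write $\xi'=(s',r+k)$. If $\xi'/N\in T$, then $\xi'$ is a type, and its energy is within $\eta$ of that of $\xi$.

\begin{lemma}\label{jump}
Let $(s,s',k)$ be a $\delta/2$-bridge, where $0\le\delta\le1$. Let $\ell$ be a set of types $\xi=(s,r)$ for which $\xi'$ is a type. Then
\[
\CE_{J_\delta}(f)\ge\frac14\sum_{\xi\in\ell}\min(\bar\pi(\xi),\bar\pi(\xi'))\,(f(\xi)-f(\xi'))^2 .
\]
\end{lemma}

\begin{proof}
For a given partition into rings (level sets if $\delta=0$), the Dirichlet form is the sum over the rings $O$ of $\sum_{x\in O}\pi(x)(f(x)-\pi(f|O))^2$. A ring containing both $\xi$ and $\xi'$ contributes at least $\frac12\min(\bar\pi(\xi),\bar\pi(\xi'))(f(\xi)-f(\xi'))^2$. Each pair $\xi,\xi'$ shares a ring with probability at least $\frac12$. Distinct elements of $\ell$ differ in energy by at least $2$, so they lie in distinct rings.
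\end{proof}

A single well placed bridge gives the optimal order of the gap.

\begin{proposition}\label{fast}
For $0\le\delta\le1$ we have $\gamma_N(\delta)\le C/N$. Moreover, fix a compact set $A\subset\CC$ and $D>0$. If there is a $\delta/2$-bridge with
\[
|s-Nz_m|\le D\sqrt N,\qquad (s+s')/N\in A,
\]
then $\Gap(M_\delta)\ge c/N$, with $c=c(\beta,K,A,D)$.
\end{proposition}

\begin{proof}
Every $\delta$-admissible $P$ has $\CE_P(H)\le C$. Consider the columns $\ell_{1-m}(s)$ with $|s-Nz_{1-m}|\le\sqrt N$. On each of them $H$ equals $r$ plus a constant, so the sum of $(H-\pi(H))^2$ over the column is at least $cN^{3/2}$. By \eqref{box}, each of these types has probability at least $c/N$. Hence $\Var_\pi H\ge cN$, which proves the first claim.

For the second, let $\ell=\ell_m(s)$ and $\alpha=(s+s')/N$. For $\xi\in\ell$ we have $\xi'/N=\tau_\alpha v_m+O(N^{-1/2})$, uniformly for $\alpha\in A$. By compactness there is $\kappa>0$ such that, for large $N$, every $\xi'$ is a type with $\Phi(\xi'/N)\le\varphi-\kappa$. In particular $\xi'/N\in T_{1-m}$. By \eqref{types} and \eqref{box}, $\min(\bar\pi(\xi),\bar\pi(\xi'))\ge cw_m/N$.

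Lemmas \ref{column}, \ref{jump} and \ref{descent}, applied in this order to the three terms below, give
\begin{align*}
|\ell|\,w_m(f_0-f_1)^2&\le3w_m\sum_{\xi\in\ell}\Big[(f_m-f(\xi))^2+(f(\xi)-f(\xi'))^2+(f(\xi')-f_{1-m})^2\Big]\\
&\le CN^{3/2}\CE_L(f)+CN\CE_{J_\delta}(f)+3|\ell|e^{-N(\kappa-\epsilon_N)}\CE_L(f).
\end{align*}
Since $|\ell|\ge c\sqrt N$, \eqref{var} yields $\Var_\pi f\le CN(\CE_L(f)+\CE_{J_\delta}(f))$. Now apply \eqref{sym}.
\end{proof}

\section{Proofs}

We first isolate the arithmetic.

\begin{lemma}\label{arith}
Let $K=a/b$ with $a,b$ positive integers, and let $d$ divide $n$.
\begin{itemize}
\item[(i)] Suppose that $\alpha\in\frac1d\Z$, or that $\alpha\in\Lambda_d$ and $n/d$ is odd. Then for every real $y$ there is a $0$-bridge with $s+s'=\alpha N$ and $|s-y|\le bd$.
\item[(ii)] Suppose that $n=dp$, where $p$ is a prime not dividing $2a$. If the types $(s,r)$ and $(s',r')$ have the same energy, then $(s'+s)/N$ or $(s'-s)/N$ belongs to $\Lambda_d$.
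\item[(iii)] If $n>1$ and $n\ge d(n)^4$, then $n/d(n)$ is prime.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We take $s'=\alpha N-s$ and $k=K\alpha(s'-s)$. If $\alpha=j/d$, choose $s\equiv jn/d\pmod{bd}$. Then $s'-s\in2bd\Z$, and $k$ is an even integer.

Otherwise $\alpha=j/(2d)$ with $j$ odd, $\alpha N$ is odd, and $K/(2d)=a'/b'$ in lowest terms with $a',b'$ odd. Here $b'$ divides $bd$. Choose $s\equiv(\alpha N-b')/2\pmod{b'}$. Then $s'-s$ is an odd multiple of $b'$, and $k=ja'(s'-s)/b'$ is odd. In both cases $s$ can be taken within $bd$ of $y$.

(ii) By \eqref{equal}, $p$ divides $(s'-s)(s'+s)$. Changing the sign of $s$ if necessary, write $s+s'=jp$, so that $(s+s')/N=j/(2d)$. If $j$ is even we are done. If $j$ is odd, then $s'-s$ is odd, and hence so is $r'-r$. Since $r'-r=\frac K{2d}\,j(s'-s)$, the number $K/(2d)$ is a ratio of odd integers, and $\Lambda_d=\frac1{2d}\Z$.

(iii) Write $d=d(n)$, and note that $n/d>1$. If $n/d$ were composite, its least prime factor $q$ would satisfy $q\le\sqrt n$, hence $q\le d$. Then $dq$ would be a divisor of $n$ with $d<dq\le d^2\le\sqrt n$, a contradiction.
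\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The statement about subsequences follows from Lemma \ref{arith}(iii). Since $\Gap(M_0)\le\gamma_N(0)$, it suffices to bound $\gamma_N(0)$ from above and $\Gap(M_0)$ from below.

\emph{Upper bound.} Let $P$ be $0$-admissible, and let $g$ be the indicator of $\{|S|\le Nz_*\}$. By \eqref{box}, $\Var_\pi g\ge cw_0w_1=ce^{-N\varphi}$. The form $\CE_P(g)$ is the stationary flow from $\{g=1\}$ to $\{g=0\}$.

A single-site move between these sets starts from a type with $Nz_*-2<|s|\le Nz_*$. By \eqref{types}, such moves carry a total flow at most $N^Ce^{-N(\varphi+\Delta_0)}$.

Any other move joins types $\xi=(s,r)$ and $\xi'=(s',r')$ of equal energy, with $\xi/N\in T_0$ and $\xi'/N\in T_1$. The flow between them is at most $\min(\bar\pi(\xi),\bar\pi(\xi'))$. In bounding this minimum we may change the sign of $s$, and so we may assume that $\alpha=(s+s')/N\in\Lambda$. Indeed, in case (a) equation \eqref{equal} forces $s'=\pm s$, in case (b) we use Lemma \ref{arith}(ii), and in case (c) there is nothing to check. By \eqref{tau} and \eqref{types}, the minimum is at most $N^Ce^{-N(\varphi+\Delta(\alpha))}$.

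There are polynomially many pairs of types, and $0\in\Lambda$. Therefore
\begin{equation}\label{upper}
\Gap(P)\le\frac{\CE_P(g)}{\Var_\pi g}\le N^Ce^{-N\inf_\Lambda\Delta}.
\end{equation}

\emph{Lower bound.} Fix $\epsilon>0$ and $\alpha\in\Lambda$ with either $\alpha=0$ or $\Delta(\alpha)<\Delta_0$. We claim that, for large $N$, there are types $\xi,\xi'$, adjacent or of equal energy, such that
\begin{equation}\label{pair}
\xi/N\in T_0,\qquad\xi'/N\in T_1,\qquad\max(\Phi(\xi/N),\Phi(\xi'/N))\le\varphi+\Delta(\alpha)+\epsilon .
\end{equation}
For $\alpha=0$, take $s=\lfloor Nz_*\rfloor$, take $r\equiv s\pmod 2$ nearest to $N\hat\rho(z_*)$, and let $\xi=(s,r)$ and $\xi'=\xi+\mathbf e$.

If $\Delta(\alpha)<\Delta_0$, let $v$ attain the minimum defining $\Delta(\alpha)$. Neither $v$ nor $\tau_\alpha v$ lies on the lines $|z|=z_*$, where $\Phi\ge I(z_*)$. Since $|\alpha|<2$, the interior of $T$ contains a point with first coordinate $\alpha/2$, and the affine map $\tau_\alpha$ fixes that point. Move $v$ slightly towards it. We obtain $\tilde v=(\tilde z,\tilde\rho)\in\operatorname{int}T_0$ with $\tau_\alpha\tilde v\in\operatorname{int}T_1$, and with $\Phi<\varphi+\Delta(\alpha)+\epsilon$ at both points.

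Put $\alpha_N=\alpha$ in case (b), and let $\alpha_N$ be a point of $\frac1{d(n)}\Z$ nearest to $\alpha$ in case (c). Lemma \ref{arith}(i) gives a $0$-bridge with $s+s'=\alpha_NN$ and $s=N\tilde z+O(\sqrt N)$. Choose $r\equiv s\pmod 2$ nearest to $N\tilde\rho$, and let $\xi=(s,r)$ and $\xi'=(s',r+k)$. Then $\xi/N\to\tilde v$ and $\xi'/N=\tau_{\alpha_N}(\xi/N)\to\tau_\alpha\tilde v$. This proves \eqref{pair}.

Now bound $(f_0-f(\xi))^2$ and $(f_1-f(\xi'))^2$ by Lemma \ref{descent}. Bound $(f(\xi)-f(\xi'))^2$ by \eqref{flow} or Lemma \ref{jump}, together with \eqref{types}. For large $N$ and all symmetric $f$ we get
\[
w_m(f_0-f_1)^2\le e^{N(\Delta(\alpha)+2\epsilon)}\big(\CE_L(f)+\CE_{J_0}(f)\big).
\]
By \eqref{var} and \eqref{sym}, $\Gap(M_0)\ge e^{-N(\Delta(\alpha)+3\epsilon)}$ for large $N$. Optimizing over $\alpha$ and $\epsilon$ gives the rate.

\emph{The order $1/N$.} Let $\alpha\in\Lambda\cap\CC$, and let $A\subset\CC$ be a compact neighbourhood of $\alpha$. Case (a) cannot occur, since $0\notin\CC$. With $\alpha_N$ as above, $\alpha_N\in A$ for large $N$. Apply Lemma \ref{arith}(i) with $y=Nz_m$, and then Proposition \ref{fast} with $D=b$.
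\end{proof}

\begin{proof}[Proof of Proposition \ref{conj}]
Moves preserving $(|S|,R)$ do not change the function $g$ of the previous proof. Only single-site moves contribute to $\CE_P(g)$, so \eqref{upper} holds with $\Lambda=\{0\}$. Since $g$ is a function of $(|S|,R)$, it is also a test function for the projected chain. The projection used in \cite{BL} is lazy, which only halves the Dirichlet form.
\end{proof}

The next two proofs use the following observation. For all parameters, the minimizer of $\Phi$ on $\{z=0\}$ is $v_0=(0,\rho_0)$, where $\rho_0=2/(e^\beta+2)$. Suppose that
\begin{equation}\label{check}
\begin{gathered}
\beta>\log4,\qquad K<K_2(\beta),\\
\tau_\alpha v_0=(\alpha,\rho_0+K\alpha^2)\in\operatorname{int}T,\qquad\sigma(\tau_\alpha v_0)>\sigma(v_0).
\end{gathered}
\end{equation}
Then $\Phi(\tau_\alpha v_0)<\Phi(v_0)$. If $K\le K_1(\beta)$, then $I$ would be nondecreasing on $[0,1]$ by \eqref{IG}, and $v_0$ would be a global minimizer. So \eqref{check} implies that $(\beta,K)\in\CW$, that $m=0$ and that $\alpha\in\CC$.

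\begin{proof}[Proof of Corollary \ref{density}]
Choose a compact interval $A\subset\CC$ of length $|A|>0$, and let $d_0=\lceil1/|A|\rceil$. If $d(n)\ge d_0$, then $A$ meets $\frac1{d(n)}\Z$. Lemma \ref{arith}(i) with $y=Nz_m$ then supplies a $0$-bridge to which Proposition \ref{fast} applies, with $D=b$. By Lemma \ref{arith}(iii), all but finitely many of the remaining $n$ have the excluded form.

If $K>1$, fix $\alpha\in(1/K,1/\sqrt K)$. As $\beta\to\infty$, we have $K_2(\beta)\to\infty$ and $\sigma(v_0)\to0$. Meanwhile $\tau_\alpha v_0$ tends to the interior point $(\alpha,K\alpha^2)$, which has positive entropy. Hence \eqref{check} holds for large $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
For $\beta\ge4$ we have $e^\beta+2>14\beta$, that is, $7/2<K_2(\beta)$. Also $\rho_0<1/8$. Let $\alpha\in A=[1/3,1/2]$. Then $\alpha<\rho_0+7\alpha^2/2<1$, so $\tau_\alpha v_0$ is interior to $T$, and its proportion of $+1$ spins lies in $[1/3,3/4]$. With $h$ the binary entropy function,
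\[
\sigma(\tau_\alpha v_0)\ge h(3/4)>0.56>0.47>h(1/8)+\tfrac18\log2\ge\sigma(v_0).
\]
By \eqref{check}, $(\beta,K)\in\CW$, $m=0$ and $A\subset\CC$.

(i) If $n$ is composite, then $d=d(n)\ge2$ and $\lfloor d/2\rfloor/d\in A$. Apply Lemma \ref{arith}(i) with $y=0$, and Proposition \ref{fast} with $D=2$.

(ii) We are in case (b) of Theorem \ref{main} with $d=1$, and $\Lambda_1=\Z$ because $K/2=7/4$. Since $\tau_{1/3}v_0\notin T_0$, we have $z_*<1/3$. For $v\in T_0$, the second coordinate of $\tau_{\pm1}v$ is therefore at least $\frac72(1-2z_*)>1$. Thus $\Delta(\alpha)=\infty$ for every nonzero integer $\alpha$, and $\inf_\Z\Delta=\Delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tolerance}]
All energies lie in $\frac1{bN}\Z$, which gives the first assertion.

Choose $A=[\alpha-2\epsilon,\alpha+2\epsilon]\subset\CC$ with $0<\epsilon<1/2$. Define $d_0$ as in the proof of Corollary \ref{density}, and put $C_0=8d_0$. If $d(n)\ge d_0$, that proof supplies a $0$-bridge, and Proposition \ref{fast} applies for every $\delta$. We may therefore assume that $n=dp$, where $d<d_0$ and $p$ is a large prime not dividing $2abd$.

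Consider the hyperbola
\[
\mathcal H=\{(X,Y)\in\mathbb F_p^2:\ abd\,(Y^2-X^2)=1\}.
\]
Suppose that the integers $X,Y$ reduce to a point of $\mathcal H$, and put $s=2bdX$ and $s'=2bdY$. Then
\[
\frac KN(s'^2-s^2)=\frac{2abd\,(Y^2-X^2)}p\in\frac2p+2\Z .
\]
Since $s'-s$ is even and $2/p=4d/N\le\delta/2$, this gives a $\delta/2$-bridge. It remains to place $(X,Y)$ suitably.

In the coordinates $Y+X$ and $Y-X$, we see that $|\mathcal H|=p-1$ and that, by \eqref{weil}, all nontrivial Fourier coefficients of $1_{\mathcal H}$ have modulus at most $2\sqrt p$. Let
\begin{gather*}
B=\{1,\dots,\lceil5b\sqrt p/\epsilon\rceil\}\times\{1,\dots,\lceil\epsilon p/b\rceil\},\\
\omega_0=\big(\lfloor pz_m/b\rfloor,\ \lfloor p(\alpha-z_m)/b\rfloor\big).
\end{gather*}
For large $p$ the box $B$ injects into $\mathbb F_p^2$, and $|B|\ge5p^{3/2}$. Fourier inversion and Parseval's identity give
\[
\sum_{\omega,\omega'\in B}1_{\mathcal H}(\omega_0+\omega-\omega')\ge\frac{p-1}{p^2}|B|^2-2\sqrt p\,|B|>0 .
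\]
So we can take $(X,Y)=\omega_0+\omega-\omega'$ with $\omega,\omega'\in B$. Then
\[
|s-Nz_m|\le C\sqrt N,\qquad\Big|\frac{s+s'}N-\alpha\Big|\le\epsilon+O(p^{-1/2}),
\]
and Proposition \ref{fast} applies.

For $K=7/2$ and $\beta\ge4$, the proof of Theorem \ref{example} gives a suitable $0$-bridge for every composite $n$. Only $d=1$ remains, and for it $\delta\ge8/N$ suffices.
\end{proof}

\end{document}
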